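\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}

\title{Obstructions to sign reversal in small time for the reaction-diffusion equation with a static multiplicative control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static multiplicative control steers a reaction-diffusion equation, in small time, close to targets that have the sign of the initial state and agree with it outside the control region. We ask whether larger static controls can reverse a sign. We consider Lipschitz nonlinearities with $|f(t,y)|\le C|y|$ pointwise. In dimension one, for initial states with finitely many changes of sign, we show that no amplitude suffices. In any dimension, for continuous initial states, approaching a target that violates the sign condition in a small time $T$ requires an amplitude at least $e^{c/T}$. For the linear equation it requires at least $\exp\exp(cT^{-1/12})$, and in dimension at most three the positive and the negative part of the control must both be that large. Below these thresholds, under mild nondegeneracy assumptions, we determine the states that are approximately reachable in small time. Whether still larger controls can reverse a sign in dimension $d\ge2$ is left open.
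\end{abstract}

\noindent{\bf Keywords}: Reaction-diffusion equation, static bilinear control, cost of fast controls, maximum principle.

\section{Introduction}

This paper is about the limits of time-independent controls for the Dirichlet problem
\begin{equation}\label{Eq}
\left\{
\begin{array}{ll}
y_t=\Delta y+v(x)\one_O\,y+f(t,y), & \mbox{in } \Omega\times(0,T_0),\\
y=0, & \mbox{on } \partial\Omega\times(0,T_0),\\
y(0)=y_0\in L^2(\Omega). &
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbf R^d$ is bounded, open and connected, and $O\subset\Omega$ is open. A \emph{static control} is a real function $v\in L^\infty(\Omega)$. We take it to vanish outside $O$ and omit the factor $\one_O$. Throughout, $f:[0,T_0]\times L^2(\Omega)\to L^2(\Omega)$ is Lipschitz and satisfies
\begin{equation}\label{F}
|f(t,y)(x)|\le C_f|y(x)|\quad\mbox{for a.e. }x\in\Omega .
\end{equation}
Solutions are mild solutions, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $u^\pm=\max(\pm u,0)$.

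Static controls are the building blocks of the multiplicative controllability of parabolic equations. Khapalov \cite{kha02,kha10} applied a few of them in succession to connect nonnegative states, and Floridia \cite{flo} did so in any prescribed time. With piecewise static controls, Cannarsa and Khapalov \cite{can10} and Cannarsa, Floridia and Khapalov \cite{can17} moved finitely many points of sign change in dimension one. Khapalov \cite{kha20} moved hyperplanes of sign change in a box. Mobile supports are studied in \cite{fer12,liu}. Ouzahra \cite{ouz} considered a single static control supported in $O$. By his theorem and a density argument, if $y_0\neq0$ a.e.\ in $O$, controls of the form $a(x)/T$ approximately reach, as $T\to0^+$, every $y^d\in L^2(\Omega)$ such that
\[
\mbox{(i)}\ \ y^d=y_0\ \mbox{ a.e. in }\Omega\setminus O,\qquad\qquad
\mbox{(ii)}\ \ y_0\,y^d\ge0\ \mbox{ a.e. in }O .
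\]

We ask for the converse. \emph{Is (ii) a feature of the controls $a(x)/T$, or does it bind all static controls in small time?} We have not found this question in the literature. The maximum principle restricts the number and arrangement of the nodal regions \cite{can17,kha20}, but not their position. The waiting times of \cite{pig} concern additive controls under sign constraints. Gaussian bounds give (ii) only while $\|v^+\|_\infty=o(T^{-2})$, because a larger control can amplify a tail of size $e^{-c/T}$ to size one. Beyond this range $\Delta+v$ may have many unstable modes, and the solution may stay bounded through cancellations between distant regions of opposite sign.

We show that (ii) survives far beyond this range. In dimension one, for $y_0$ with finitely many changes of sign, it is necessary whatever the amplitude. In any dimension, for continuous $y_0$, it is necessary up to exponentially large amplitudes, and up to doubly exponentially large ones when $f=0$.

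Section \ref{secmain} states the results, Section \ref{secprel} collects the tools, and Section \ref{secproof} contains the proofs.

\section{Main results}\label{secmain}

We write $B_\ell$ for the open ball of radius $\ell$ about a fixed point. Our two theorems are local maximum principles for solutions that are bounded at the final time. They hold for arbitrary $O$.

\begin{theorem}\label{thmA}
Let $\overline{B_{2R}}\subset\Omega$, let $y_0\ge c_0>0$ a.e.\ in $B_{2R}$, and let $M\ge\|y_0\|$. There are $c,T_1>0$ such that the following holds for every $T<T_1$ and every static control $v$ with $\|y(T)\|\le M$.

(a) If $\|v^+\|_\infty\le e^{c/T}$, then $\|\one_{B_{R/2}}\,y(T)^-\|\le e^{-c/T}$.

(b) Let $f=0$. If $\|v^+\|_\infty\le\exp\exp(cT^{-1/12})$, or if $d\le3$ and $\|v^-\|_\infty\le\exp\exp(cT^{-1/12})$, then
\[
\int_{B_{R/4}}y_0\,y(T)^-\,dx\le e^{-c/\sqrt T}.
\]
\end{theorem}

A function on an interval has \emph{at most $n$ changes of sign} if the interval splits into at most $n+1$ subintervals, on each of which the function is a.e.\ nonnegative or a.e.\ nonpositive.

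\begin{theorem}\label{thmB}
Let $d=1$, let $y_0$ have at most $n$ changes of sign, and let $M>\|y_0\|$. There are $C,T_1>0$ such that, for every $T<T_1$, every static control with $\|y(T)\|\le M$ and every $\chi\in C^1(\overline\Omega)$,
\[
\Big|\int_\Omega\chi\,\big(y_0\,y(T)-y(T/2)^2\big)\,dx\Big|\le C\|\chi\|_{C^1}\sqrt{(n+1)T}.
\]
\end{theorem}

These estimates bound from below the cost of reversing a sign.

\begin{corollary}\label{cor1}
Let $y_0,y^d\in L^2(\Omega)$ violate (ii). There are $\epsilon,c,T_1>0$ such that the following holds for the static controls that achieve $\|y(T)-y^d\|<\epsilon$ at a time $T<T_1$.

(a) If $d=1$ and $y_0$ has finitely many changes of sign, there is no such control.

(b) If $y_0$ is continuous in $O$, then $\|v^+\|_\infty>e^{c/T}$.

(c) If $y_0$ is continuous in $O$ and $f=0$, then $\|v^+\|_\infty>\exp\exp(cT^{-1/12})$. If moreover $d\le3$, then also $\|v^-\|_\infty>\exp\exp(cT^{-1/12})$; in particular no nonnegative control will do.
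\end{corollary}

A \emph{steering sequence} for $y^d$ consists of times $T_k\to0^+$ and static controls $v_k$ whose solutions satisfy $y_k(T_k)\to y^d$ in $L^2(\Omega)$.

\begin{corollary}\label{cor2}
Let $\Omega\cap\partial O$ have measure zero, and let $y_0\in L^2(\Omega)$ be continuous and a.e.\ nonzero in $O$. Every state that has a steering sequence satisfies (i). A state satisfies (i) and (ii) if and only if it has a steering sequence with $T_k\ln(1+\|v_k^+\|_\infty)\to0$. The equivalence remains true if this restriction is

$\bullet$ dropped, when $d=1$ and $y_0$ has finitely many changes of sign;

$\bullet$ replaced by $\|v_k^+\|_\infty\le\exp\exp(T_k^{-1/13})$, when $f=0$;

$\bullet$ replaced by $\|v_k^-\|_\infty\le\exp\exp(T_k^{-1/13})$, when $f=0$ and $d\le3$.
\end{corollary}

\begin{remark}
$\bullet$ The sufficiency of (i) and (ii) is essentially the theorem of \cite{ouz}. The new part is their necessity.

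$\bullet$ For $d\ge2$ we do not decide whether controls above the thresholds can violate (ii), so the cost in Corollary \ref{cor1}(b),(c) may be infinite. We do not claim that the exponent $1/12$ is optimal.

$\bullet$ The restriction to small times is needed, since the free heat flow generally moves the nodal set.
\end{remark}

\begin{example}
Let $\Omega=O=(0,1)^d$, $f=0$ and $\varphi=\prod_i\sin\pi x_i$. Take $y_0=(x_1-\frac12)\varphi$ and $y^d=(x_1-\frac13)\varphi$. Piecewise static controls steer $y_0$ arbitrarily close to $y^d$ in a suitable time \cite{can10,kha20}. For $d=1$, a single static control cannot do so in small time. For $d=2,3$, it would have to take values above $\exp\exp(cT^{-1/12})$ and values below $-\exp\exp(cT^{-1/12})$.
\end{example}

\noindent{\it Outline of the proofs.}
Theorem \ref{thmB} rests on a conservation law for $y(t)y(T-t)$. Its flux is a Wronskian, which is controlled by the number of zeros.

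For Theorem \ref{thmA} we first show that the top eigenvalue of $\Delta+v$, localized to $B_R$, is at most polynomial in $1/T$ and in the logarithm of the amplitude. This gives (a). To gain the second exponential, we lower that eigenvalue in many small steps, by adding absorption on sets where the true solution is exponentially small. The smallness comes from complex time. The positivity of the semigroup gives a bound on a half-circle. The maximum modulus principle then shows that the solution on such a set grows more slowly than the eigenvalue predicts, which is possible only if it is tiny there. Each step must lose almost nothing, and for this we need the exact angle of $L^p$ analyticity of symmetric sub-Markovian semigroups.

\begin{remark}
The exact angle is due to Liskevich and Perelmuter \cite{lp}. The use of the Phragm\'en--Lindel\"of principle to remove constants from Gaussian bounds (Lemma \ref{lemPL}) is taken from Coulhon and Sikora \cite{cs}. Conjugation by a positive supersolution, the spectral splitting of Lemma \ref{lemap}, the absorption along increasing radii in Lemma \ref{lemeig} and the Pr\"ufer angle are classical devices.
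\end{remark}

\section{Preliminaries}\label{secprel}

Complex times are written $z=re^{i\theta}$ with $|\theta|\le\pi/2$, and $D=\{z:\ 0<r\le1,\ |\theta|\le\pi/2\}$. Integrals from $0$ to $z$ are taken along the segment.

\subsection{Known results on Schr\"odinger semigroups}

Let $\cA=\Delta+b$ with Dirichlet conditions and $b\in L^\infty(\Omega)$ real. We write $\cA\le\mu$ if its largest eigenvalue is at most $\mu$.

$\bullet$ The semigroup $e^{t\cA}$ preserves positivity and, on nonnegative data, increases with $b$. Above the spectrum, the resolvent maps nonzero nonnegative functions to a.e.\ positive ones.

$\bullet$ If $u>0$ is in the domain of $\cA$ and $\cA u\le\mu u$, then $\cA\le\mu$. To see this, test against a nonnegative first eigenfunction.

$\bullet$ (Davies--Gaffney estimate, \cite[Theorem 3.3 and Proposition 2.2]{cs}.) If $\cA\le\mu$, then
\begin{equation}\label{DG}
\|\one_Ee^{z\cA}\one_{E'}\|_{L^2\to L^2}\le\exp\Big(\Big(\mu r-\frac{\mathrm{dist}(E,E')^2}{4r}\Big)\cos\theta\Big).
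\end{equation}

$\bullet$ (\cite{lp}; see also \cite[Theorem 1]{hkv}.) A symmetric, positivity preserving and $L^\infty$-contractive semigroup is contractive on $L^p$, $1<p<\infty$, at all complex times with $|\theta|\le\arccos|1-2/p|$.

$\bullet$ (\cite{mat,ang}.) For $y_t=y_{xx}+b(x,t)y$ on an interval, with $b$ bounded and Dirichlet conditions, the number of changes of sign does not increase. This extends to $L^2$ data by approximation, since the functions with at most $n$ changes of sign form a closed subset of $L^2$.

\subsection{Technical lemmas}

\begin{lemma}\label{lemap}
Let $L=\Delta+v$ and $M>0$, and let $y$ solve (\ref{Eq}) with $\|y_0\|,\|y(T)\|\le M$. If $T\le1$ and $3C_fT\le1$, then
\[
\|y(t)\|\le3M\quad(0\le t\le T),\qquad \int_0^T\|Ly(t)\|^{1/2}dt\le C\sqrt T,
\]
where $C$ depends only on $M$ and $C_f$. If $f=0$, then $\|y(z)\|\le M$ for $0\le\re z\le T$, for any $T$.
\end{lemma}

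\begin{proof}
Put $F(t)=f(t,y(t))$, and let $\Pi$ be the spectral projection of $L$ on $(0,\infty)$. Then $y(t)=e^{tL}(1-\Pi)y_0+e^{(t-T)L}\Pi y(T)+k(t)$, where
\[
k(t)=\int_0^te^{(t-s)L}(1-\Pi)F(s)\,ds-\int_t^Te^{(t-s)L}\Pi F(s)\,ds .
\]
All the operators here are contractions. Hence $\sup\|y\|\le2M+C_fT\sup\|y\|$, which gives the first bound. Young's convolution inequality on each eigenspace gives $\|Lk\|_{L^2(0,T;L^2)}\le\|F\|_{L^2(0,T;L^2)}$. Since $\|Ly(t)\|\le M/t+M/(T-t)+\|Lk(t)\|$, the second bound follows. If $f=0$, then $\|y(z)\|=\|y(\re z)\|$, and $t\mapsto\|y(t)\|^2$ is convex.
\end{proof}

\begin{lemma}\label{lemPL}
Let $G$ take values in a Hilbert space, be continuous on $D$ and holomorphic inside, with $\|G\|\le Q$. Let $\gamma>0$, and consider the estimate
\begin{equation}\label{PL}
\|G(z)\|\le Q\,e^{-\gamma(1/r-r)\cos\theta}.
\end{equation}
(1) If $e^{\gamma/z}G(z)$ is bounded on $D$, by any constant, then (\ref{PL}) holds on $D$.

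\noindent(2) If $\|e^{\gamma/z}G(z)\|\le Q$ on a half-circle $r=\tau\in(0,1)$, then (\ref{PL}) holds for $\tau\le r\le1$.
\end{lemma}

\begin{proof}
Apply the maximum modulus principle to $e^{\gamma(1/z-z)}G(z)$. The exponential has modulus one on the imaginary axis and on the unit circle. In case (1) the product is bounded, so the single boundary point $0$ may be disregarded.
\end{proof}

\begin{lemma}\label{lemarc}
Let $\mu\ge0$ and $\cA\le\mu-1$. Let $\xi\ge0$ with $0<\|\xi\|\le1$, and put $w=(\mu-\cA)^{-1}\xi$. Then $\|w\|\le1$ and, for every measurable $E\subset\Omega$ and $z\in D$,
\[
\Big\|\one_E\int_0^ze^{\zeta\cA}\xi\,d\zeta\Big\|\le(2+\mu)\big(e^{\mu r}\|\one_Ew\|\big)^{\cos\theta}.
\]
\end{lemma}

\begin{proof}
We have $\|w\|\le1$, $w>0$ and $e^{s(\cA-\mu)}w\le w$ for $s\geq 0$. So $U_s\varphi=w^{-1}e^{s(\cA-\mu)}(w\varphi)$ is symmetric, positivity preserving and $L^\infty$-contractive for the measure $w^2dx$, whose mass is at most one. Define $p\in[2,\infty]$ by $1-2/p=\cos\theta$. Then $\|U_z1\|_{L^p(w^2dx)}\le1$, and H\"older's inequality gives
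\[
\|\one_Ee^{z(\cA-\mu)}w\|=\|\one_EU_z1\|_{L^2(w^2dx)}\le\|\one_Ew\|^{1-2/p}.
\]
It remains to use $\int_0^ze^{\zeta\cA}\xi\,d\zeta=w-e^{z\cA}w+\mu\int_0^ze^{\zeta\cA}w\,d\zeta$.
\end{proof}

\section{The proofs of the main results}\label{secproof}

\subsection{Proof of Theorem \ref{thmA}}

\subsubsection{The local eigenvalue, and part (a)}

Let $T$ be as in Lemma \ref{lemap} and let $V\ge3$. We treat two cases together:
\[
\mbox{(U)}\quad v\le V;\qquad\qquad\mbox{(L)}\quad v\ge-V,\ \ f=0,\ \ d\le3 .
\]
For $\ell\le2R$, let $v_\ell=v$ in $B_\ell$ and $v_\ell=\min(v,-V)$ elsewhere. Put $L_\ell=\Delta+v_\ell$, and let $\lambda(\ell)$ be the maximum of $1$ and the top eigenvalue of $L_\ell$. Both $v_\ell$ and $\lambda(\ell)$ are nondecreasing in $\ell$. In this part, constants do not depend on $T$, $v$, $V$ or the radii $\ell,\ell'$.

\begin{lemma}\label{lemeig}
In case (U), $\lambda(R)\le C(\ln^2V+T^{-1}\ln V)$. In both cases, $\lambda(R)\le C(T^{-1}\ln V)^4$.
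\end{lemma}

\begin{proof}
By (\ref{F}), $f(t,y(t))=q\,y$ with $|q(x,t)|\le C_f$; in case (L) take $q=0$. Let $y_\ell\ge0$ solve $\partial_ty_\ell=(L_\ell+q)y_\ell$ with $y_\ell(0)=y_0\one_{B_{2R}}$. On nonnegative functions, the evolution operator of this equation from time $s$ to time $t$ lies between $e^{-C_f}e^{(t-s)L_\ell}$ and $e^{C_f}e^{(t-s)L_\ell}$. The difference $y-y_\ell$ solves the same equation with the source $(v-v_\ell)y$. This source and the initial value of the difference vanish in $B_\ell$.

Let $\ell'<\ell$. In case (U) we have $0\le v-v_\ell\le2V$, so (\ref{DG}) gives
\begin{equation}\label{locU}
\|\one_{B_{\ell'}}(y-y_\ell)(t)\|\le CV\exp\Big(\lambda(\ell)t-\frac{(\ell-\ell')^2}{4t}\Big),\qquad0<t\le T .
\end{equation}
In case (L), the function $G(z)=e^{-\lambda(\ell)Tz}\one_{B_{\ell'}}(y-y_\ell)(Tz)$ is bounded by $2M$ on $D$. By Duhamel's formula and (\ref{DG}), Lemma \ref{lemPL}(1) applies with $\gamma=(\ell-\ell')^2/(4T)$. So for $t\le T/2$ the left side of (\ref{locU}) is at most $2M\exp(\lambda(\ell)t-(\ell-\ell')^2/(8t))$. In both cases,
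\begin{equation}\label{upper}
\|\one_{B_{\ell'}}y_\ell(t)\|\le CV\quad\mbox{at}\quad t=\min\Big(\frac T2,\frac{\ell-\ell'}{\sqrt{8\lambda(\ell)}}\Big).
\end{equation}

Now let $\ell'\ge R$ and suppose $\lambda':=\lambda(\ell')>1$. Let $\psi\ge0$ be the normalized first eigenfunction of $L_{\ell'}$, and put $I=\int_{B_{\ell'}}\psi$. Since $y_\ell(t)\ge c_0e^{-C_f}e^{tL_{\ell'}}\one_{B_{\ell'}}$, the spectral theorem gives
\begin{equation}\label{lower}
\int_{B_{\ell'}}y_\ell(t)\,dx\ge c_0e^{-C_f}e^{t\lambda'}I^2 .
\end{equation}
In case (U), $\psi\le e^{L_{\ell'}/V}\psi\le e\cdot e^{\Delta/V}\psi\le CV^{d/4}$ and $1<\lambda'\le V\int_{B_{\ell'}}\psi^2$. Hence $I\ge C^{-1}V^{-1-d/4}$.

In case (L), put $k=\lambda'+V$. Then $(k-\Delta)\psi=\phi$, where $\phi=(v+V)\one_{B_{\ell'}}\psi\ge0$. As $d\le3$, the operator $(1-\Delta)^{-1}$ is bounded from $L^1$ to $L^2$, so $\|\phi\|_{L^1}\ge C^{-1}$. There is $s_0>0$ such that $e^{s\Delta}\one_{B_{\ell'}}\ge1/4$ in $B_{\ell'}$ for all $s\le s_0$ and $\ell'\in[R,2R]$. Hence $I=\int\phi\,(k-\Delta)^{-1}\one_{B_{\ell'}}\ge(Ck)^{-1}$.

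In both cases (\ref{upper}) and (\ref{lower}) give $t\lambda'\le C\ln(\lambda'+V)$. Thus, whether or not $\lambda'>1$,
\[
\lambda(\ell')\le C\ln\big(\lambda(\ell)+V\big)\Big(\frac1T+\frac{\sqrt{\lambda(\ell)}}{\ell-\ell'}\Big),\qquad R\le\ell'<\ell\le2R .
\]
In case (U), $\lambda(\ell)\le V$. In case (L) we use $\ln(\lambda+V)\le C\lambda^{1/4}\ln V$. Young's inequality gives, respectively,
\[
\lambda(\ell')\le\frac{\lambda(\ell)}{32}+C\Big(\frac{\ln V}T+\frac{\ln^2V}{(\ell-\ell')^2}\Big),\qquad
\lambda(\ell')\le\frac{\lambda(\ell)}{32}+C\Big(\frac{\ln V}{T(\ell-\ell')}\Big)^4 .
\]
Iterate along the radii $2R-2^{-j}R$, $j\geq0$, and use $\lambda(2R)<\infty$.
\end{proof}

To prove (a), take $V=e^{c/T}$ with $c\le1$, so that $T\lambda(R)\le Cc/T$. Apply (\ref{locU}) with $\ell=R$, $\ell'=R/2$ and $t=T$. Since $y_R\ge0$,
\[
\|\one_{B_{R/2}}y(T)^-\|\le C\exp\big((c+Cc-R^2/16)/T\big).
\]
This is at most $e^{-c/T}$ if $c$, and then $T_1$, are small.

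\subsubsection{A local maximum principle at unit time}

The next proposition is the core of the paper. Its constants do not depend on $\Omega$ or on the size of the potentials. Estimate (\ref{DG}) alone would require a radius of order $e^{K/2}$.

\begin{proposition}\label{prop}
There are absolute constants $K_0,C_1$ with the following property. Let $K\ge K_0$, $\rho\ge C_1K^6$ and $B_\rho\subset\Omega$. Let $v,v_*\in L^\infty(\Omega)$ agree in $B_\rho$, and suppose that $L_*:=\Delta+v_*\le e^K-1$. If $y(t)=e^{t(\Delta+v)}y_0$ satisfies $\|y_0\|\le1$, $\|y(1)\|\le1$ and $y_0\ge0$ in $B_\rho$, then
\[
\int_{B_{\rho/4}}y_0\,y(1)^-\,dx\le e^{-K^6}.
\]
\end{proposition}

\begin{proof}
Put $\xi=y_0\one_{B_\rho}$; we may assume $\xi\ne0$. For bounded $W\ge0$ let
\[
Y(z)=\int_0^zy(\zeta)\,d\zeta,\qquad Y_W(z)=\int_0^ze^{\zeta(L_*-W)}\xi\,d\zeta .
\]
By Lemma \ref{lemap}, $\|Y\|\le1$ on $D$. Set
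\[
\sigma=1/K,\qquad h=\sigma^2/4,\qquad\alpha=C_0K^6,\qquad\delta=4\sqrt\alpha,\qquad C_1=800\sqrt{C_0}.
\]
The absolute constant $C_0\ge10e^{14}$ is fixed in Step 3, and $K_0$ is chosen last. We write $X\lesssim X'$ for $X\le e^{CK}X'$, where $C$ is absolute and independent of $C_0$.

Call $(\mu,t)$ \emph{admissible} if $\mu\le e^K$, $0<t\le1/3$ and $e^{-14}\alpha\le\mu t^2\le\alpha$. Put $A=2\mu t$, $\tilde A=(1-h)A$ and
\[
\omega(z)=e^{\mu r-A}\ \mbox{ if }\theta=0,\qquad\omega(z)=e^{(\mu r-\tilde A)\cos\theta}\ \mbox{ if }\theta\ne0 .
\]
For $\ell\le\rho/2$ and $P\ge1$, let $\cP(W,\mu,t,\ell,P)$ denote the statement
\[
0\le W\le e^{2K},\qquad L_*-W\le\mu-1,\qquad\|\one_{\{W>0\}\cap B_\ell}Y(z)\|\le P\omega(z)\ \mbox{ on }D .
\]
It says that the absorption $W$ lowers the spectrum below $\mu$ but, inside $B_\ell$, hardly meets the solution.

\medskip\noindent{\bf Step 1.} \emph{If $(\mu,t)$ is admissible and $\cP(W,\mu,t,\ell,P)$ holds, then}
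\begin{equation}\label{comp}
\|\one_{B_{\ell-\delta}}(Y-Y_W)(z)\|\lesssim P\omega(z)\qquad(r\le2t).
\end{equation}
Let $\cA=L_*-W$. Then $Y'=\cA Y+\xi+WY+\eta$, where $\eta=(v-v_*)Y+y_0-\xi$ vanishes in $B_\rho$. Therefore
\begin{equation}\label{duh}
Y(z)-Y_W(z)=\int_0^ze^{(z-\zeta)\cA}WY(\zeta)\,d\zeta+\mathcal E(z),\qquad\mathcal E(z)=\int_0^ze^{(z-\zeta)\cA}\eta(\zeta)\,d\zeta .
\end{equation}
On the segment, $\|e^{(z-\zeta)\cA}\|\,\omega(\zeta)\le\omega(z)$. So the part of $WY$ inside $B_\ell$ contributes at most $e^{2K}P\omega(z)$. By (\ref{DG}), the part outside $B_\ell$ contributes at most $e^{2K}\omega(z)$ in $B_{\ell-\delta}$, because $\delta^2/(4r)\ge2\alpha/t\ge A$.

The first identity in (\ref{duh}) shows that $G=e^{-\mu z}\one_{B_{\rho/2}}\mathcal E$ is bounded by $2+e^{2K}$ on $D$. The second, with (\ref{DG}), shows that $e^{\gamma/z}G$ is bounded for $\gamma=\rho^2/16$, by a constant depending on $v-v_*$. Hence (\ref{PL}) holds with $Q=2+e^{2K}$. For $r\le2t\le2/3$ we have $\gamma(1/r-r)\ge\gamma/(4t)\ge A$. So $\|\one_{B_{\rho/2}}\mathcal E\|\lesssim\omega$ there, and (\ref{comp}) follows.

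\medskip\noindent{\bf Step 2.} \emph{Assume in addition that $W\le e^{2K}-2e^K$ and $P\le e^{h\mu t}$. Put}
\[
t^*=\frac t{1-t-\sigma},\qquad\mu'=(1-h)\mu,\qquad A'=A-h\mu t^*,\qquad t'=\frac{A'}{2\mu'} .
\]
\emph{Then $\cP(W',\mu',t',\ell-2\delta,P')$ holds for some $W'\le W+2\mu$ and some $P'\lesssim P$.}

Note that $t\le t^*\le2t$, so $\tilde A\le A'\le A$. Twice we shall use the following implication, valid for any measurable $E$, $Q\ge1$ and $0\le a\le\tilde A$:
\begin{equation}\label{gain}
\begin{split}
&\|\one_EY\|\le Qe^{(\mu r-a)\cos\theta}\ \mbox{ on }D\\
&\qquad\Longrightarrow\quad\|\one_EY\|\le Qe^{((1-4h)\mu r-a)\cos\theta}\ \mbox{ for }(1-h)t^*\le r\le1 .
\end{split}
\end{equation}
It is trivial for $a=0$. Otherwise put $\tau=a/(2\mu)\le(1-h)t$. Lemma \ref{lemPL}(2) applies to $\one_EY$ on the half-circle $r=\tau$, with $\gamma=\mu\tau^2$. For $r\ge(1-h)t^*$ we have $1-\tau/r\ge t+\sigma\ge\tau+\sigma$, and so
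\[
\mu r-a+\mu\tau^2(1/r-r)=\mu r\big((1-\tau/r)^2-\tau^2\big)\ge\sigma^2\mu r=4h\mu r .
\]
This proves (\ref{gain}).

\smallskip\emph{Confinement.} Let $B'=B_{\ell-\delta}$, $B''=B_{\ell-2\delta}$ and $\widehat W=W+\mu\one_{\Omega\setminus B'}$. In the rest of this step, $\cA=L_*-\widehat W$ and $Z=Y_{\widehat W}$. Since $\cP(\widehat W,\mu,t,\ell-\delta,P)$ holds, Step 1 gives
\begin{equation}\label{compZ}
\|\one_{B''}(Y-Z)(z)\|\lesssim P\omega(z)\qquad(r\le2t).
\end{equation}
For real $s\le2t$ we have $\omega(s)\le1$ and $0\le Z(s)\le Y_W(s)$. So (\ref{comp}) gives $\|\one_{B'}Z(s)\|\lesssim P$. Now
\[
Z'=(L_*-W-\mu)Z+\mu\one_{B'}Z+\xi,\qquad L_*-W-\mu\le0,
\]
and therefore $\|Z(2t)\|\lesssim P$, with the norm taken over all of $\Omega$. For $s\ge2t$ we have $Z(s)=Z(s-2t)+e^{(s-2t)\cA}Z(2t)$, whence $\|Z(s)\|\lesssim Pe^{(\mu-1)(s-2t)}$. Thus
\begin{equation}\label{tail}
\int_{2t}^\infty e^{-\mu s}\|Z(s)\|\,ds\lesssim Pe^{-A}.
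\end{equation}

\emph{The new absorption.} Put $\nu=\mu'-2>0$, $w=(\mu-\cA)^{-1}\xi$ and
\[
u_1=\int_0^{t^*}e^{s(\cA-\nu)}\xi\,ds,\qquad u_2=e^{t^*(\cA-\nu)}w,\qquad u=u_1+u_2 .
\]
Then $u\ge w>0$ and $\cA u=\nu u+(\mu-\nu)u_2-\xi\le\nu u+\mu u_2$. Let
\[
S=\{\mu u_2>u\},\qquad W'=\widehat W+\mu\one_S .
\]
Since $\mu u_2\le u+\mu\one_Su$, we get $(L_*-W')u\le(\nu+1)u$. Hence $L_*-W'\le\mu'-1$.

\smallskip\emph{Smallness on the new set.} Let $E=S\cap B''$ and $m=\|\one_Eu\|$, so that $m\le\mu\|\one_Eu_2\|$. Integration by parts gives
\[
u_2=e^{(\mu-\nu)t^*}\int_{t^*}^\infty e^{-\mu s}Z'(s)\,ds\le\mu e^{(\mu-\nu)t^*}\int_{t^*}^\infty e^{-\mu s}Z(s)\,ds .
\]
With (\ref{compZ}) and (\ref{tail}), this yields
\begin{equation}\label{m1}
m\lesssim Pe^{-A'}+e^{h\mu t^*}\sup_{t^*\le s\le2t}e^{-\mu s}\|\one_EY(s)\| .
\end{equation}
Define $a\in[0,\tilde A]$ by $e^{-a}=\min(1,\max(m,e^{-\tilde A}))$. Then $\|\one_Ew\|\le e^{-a}$. By Lemma \ref{lemarc} and (\ref{compZ}),
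\begin{equation}\label{arcY}
\|\one_EY(z)\|\lesssim e^{(\mu r-a)\cos\theta}+Pe^{(\mu r-\tilde A)\cos\theta}
\end{equation}
for $r\le2t$. For $2t\le r\le1$ this is trivially true. Hence (\ref{gain}) applies with $Q\lesssim P$, and (\ref{m1}) becomes
\[
m\lesssim Pe^{-A'}+Pe^{-3h\mu t^*}\big(m+e^{-\tilde A}\big).
\]
We have $3h\mu t^*\ge hA$, so $e^{-3h\mu t^*-\tilde A}\le e^{-A'}$. Admissibility gives
\begin{equation}\label{margin}
h\mu t\ge3h\mu t^2\ge\tfrac34e^{-14}C_0K^4 .
\end{equation}
So the coefficient of $m$ on the right is at most $e^{CK-2h\mu t}\le1/2$, and we conclude that
\begin{equation}\label{m2}
m\lesssim Pe^{-A'}.
\end{equation}

\emph{The new bound on $Y$.} The set $E'=\{W'>0\}\cap B''$ is the union of $E$ and $\{W>0\}\cap B''$. By (\ref{m2}), $e^{-a}\lesssim Pe^{-\tilde A}$. So (\ref{arcY}) and the hypothesis $\cP$ give
\[
\|\one_{E'}Y(z)\|\lesssim Pe^{(\mu r-\tilde A)\cos\theta}\quad\mbox{on }D .
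\]
For $r\le(1-h)t^*$ we have $\mu r-\tilde A\le\mu'r-(1-h)A'$. For larger $r$, (\ref{gain}) replaces $\mu r-\tilde A$ by $(1-4h)\mu r-\tilde A$, which satisfies the same inequality. This is the required bound for $\theta\ne0$.

For real $s\ge t^*$, (\ref{gain}) gives the exponent $(1-4h)\mu s-\tilde A\le\mu's-A\le\mu's-A'$. For real $s\le t^*$ we have $\omega(s)\le e^{\mu's-A'}$ and $0\le Z(s)\le e^{\mu's}u$. So $\cP$, (\ref{compZ}) and (\ref{m2}) give $\|\one_{E'}Y(s)\|\lesssim Pe^{\mu's-A'}$. This completes Step 2.

\medskip\noindent{\bf Step 3.} \emph{Iteration.} Start from $\mu_0=e^K$ and $t_0=\sqrt\alpha\,e^{-K/2}<3/10$. The statement $\cP(0,\mu_0,t_0,\rho/2,1)$ holds by assumption. Apply Step 2 as long as $t_j<3/10$. We check that its hypotheses persist.

For $t<3/10$, the number $\beta=t^*/t$ satisfies $1+\sigma\le\beta\le1+\frac85(t+\sigma)\le\frac85$. Hence
\[
\frac{t'}t=\frac{1-h\beta/2}{1-h}\in\Big[1+\frac h5,\,1+h\Big],\qquad
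\frac{\mu't'^2}{\mu t^2}=\frac{(1-h\beta/2)^2}{1-h}\in\big[e^{-3h(t+\sigma)},\,1\big].
\]
As $t_0\ge e^{-K/2}$, the sequence reaches $t_N\in[3/10,1/3]$ after $N\le3K/h=12K^3$ steps. Moreover,
\[
\sum_{j<N}h(t_j+\sigma)\le5t_N+Nh\sigma\le\tfrac{14}3 ,
\]
so all the pairs $(\mu_j,t_j)$ are admissible. We have $W_j\le2Ne^K\le e^{2K}-2e^K$ and $P_j\le e^{12CK^4}$, with $C$ independent of $C_0$. By (\ref{margin}), we can fix $C_0$ so that $P_j\le e^{h\mu_jt_j}$ for all $j$. Finally, $(2N+1)\delta\le100\sqrt{C_0}K^6\le\rho/8$, so $\ell_N-\delta\ge3\rho/8$.

\medskip\noindent{\bf Step 4.} \emph{Conclusion.} Drop the index $N$. Now $A\ge0.6\mu$ and $90K^6\le\mu\le12\alpha$. Put
\[
\cA=L_*-W,\qquad\hat y(s)=e^{s\cA}\xi\ge0,\qquad B=B_{3\rho/8},\qquad\varepsilon=e^{-2K^6}.
\]
Let $0<s\le1/2$. On the disc $|z-s|\le s/20$ we have $r\le0.525\le2t$ and $\cos\theta\ge0.99$, so $\omega(z)\le e^{-\mu/15}$. Apply Cauchy's inequality on this disc to the functions in (\ref{comp}) and in $\cP$. This gives
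\begin{equation}\label{cauchy}
\|\one_B(y-\hat y)(s)\|+\|\one_BW\hat y(s)\|\le e^{CK}Pe^{-\mu/15}/s\le\varepsilon^2/s .
\end{equation}
Let $g=y_0\one_{B_{\rho/4}\cap\{y(1)<0\}}$ and $\psi(z)=e^{z\cA}g$. For $s\le1/2$ we have $0\le\psi(s)\le\hat y(s)$, and (\ref{DG}) gives $\|\one_{\Omega\setminus B}\psi(s)\|\le e^{\mu/2-\rho^2/128}\le\varepsilon$. Use (\ref{cauchy}) for $s\ge\varepsilon$, and $\|W\psi(s)\|\lesssim1$ for $s\le\varepsilon$. We obtain
\begin{equation}\label{fin1}
\int_0^{1/2}\|W\psi(s)\|\,ds\lesssim\varepsilon .
\end{equation}
Also $\|\one_B\psi(\frac12)\|\le\|\one_B\hat y(\frac12)\|\le2$ and $\psi\hat y\ge0$, so
\begin{equation}\label{fin2}
\int_\Omega\psi(\tfrac12)\,y(\tfrac12)\,dx\ge\int_B\psi(\tfrac12)\,(y-\hat y)(\tfrac12)\,dx-\varepsilon\ge-2\varepsilon .
\end{equation}
For $z\in D$, define
\[
G(z)=\int_\Omega g\,y(1)\,dx-\int_\Omega\psi(z)\,y(1-z)\,dx-\int_0^z\!\!\int_\Omega W\psi(\zeta)\,y(1-\zeta)\,dx\,d\zeta .
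\]
Since $\|y(1-z)\|\le1$, we have $|e^{-\mu z}G(z)|\le2+e^{2K}$. Differentiating and using the symmetry of $\Delta$, we also find
\[
G(z)=\int_0^z\!\!\int_\Omega(v-v_*)\,\psi(\zeta)\,y(1-\zeta)\,dx\,d\zeta .
\]
As $v=v_*$ in $B_\rho$, (\ref{DG}) shows that Lemma \ref{lemPL}(1) applies to $e^{-\mu z}G$ with $\gamma=\rho^2/16$. Hence $|G(\frac12)|\le(2+e^{2K})e^{\mu/2-3\gamma/2}\le\varepsilon$. With (\ref{fin1}) and (\ref{fin2}), this gives
\[
\int_{B_{\rho/4}}y_0\,y(1)^-\,dx=-\int_\Omega g\,y(1)\,dx\le e^{CK}\varepsilon\le e^{-K^6}.\qedhere
\]
\end{proof}

\subsubsection{Proof of part (b)}

Define $K$ by $C_1K^6=R/\sqrt T$, and put $V=\exp(e^{K/5})$. If $5c\le(R/C_1)^{1/6}$, then (U) or (L) holds. For small $T$ we have $K\ge K_0$ and, by Lemma \ref{lemeig},
\[
T\lambda(R)\le CT^{-3}e^{4K/5}\le e^K-1 .
\]
Take the centre of the balls as the origin. Proposition \ref{prop} applies in $\Omega/\sqrt T$, with $\rho=R/\sqrt T$, to the solution $M^{-1}T^{d/4}y(\sqrt Tx,Ts)$ and the potentials $Tv(\sqrt Tx)$ and $Tv_R(\sqrt Tx)$. It gives
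\[
\int_{B_{R/4}}y_0\,y(T)^-\,dx\le M^2e^{-R/(C_1\sqrt T)} .
\]
Decreasing $c$ and $T_1$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thmB}}

Let $L=\partial_x^2+v$ and let $T$ be as in Lemma \ref{lemap}. By (\ref{F}), $y$ solves a linear equation with a bounded potential, so each $y(t)$ has at most $n$ changes of sign. For a.e.\ $t\in(0,T/2)$, the functions $y_1=y(t)$ and $y_2=y(T-t)$ belong to $H^2\cap H^1_0$. Their Wronskian $J=y_1'y_2-y_1y_2'$ vanishes on $\partial\Omega$. Because $v$ is the same at both times,
\[
J'=y_2Ly_1-y_1Ly_2 .
\]
Let $I$ be a component of $\{J\ne0\}$. On $I$ write $y_2+iy_1=\varrho e^{i\vartheta}$ with $\varrho>0$. Then $J=\varrho^2\vartheta'$, so $\vartheta$ is monotone. The zeros of $y_2$ in $I$ are simple, so there are at most $n$ of them. Hence $\int_I|\vartheta'|\le(n+1)\pi$. As $J$ vanishes at the ends of $I$,
\[
\int_I|J|\le\sup_I|J|^{1/2}\int_I\varrho\,|\vartheta'|^{1/2}\le\|J'\|_{L^1(I)}^{1/2}\,\|\varrho\|_{L^2(I)}\sqrt{(n+1)\pi}.
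\]
Sum over the components with the Cauchy--Schwarz inequality, and use $\|y_1\|,\|y_2\|\le3M$. This gives
\[
\|J\|_{L^1(\Omega)}\le C\sqrt{n+1}\,\big(\|Ly(t)\|^{1/2}+\|Ly(T-t)\|^{1/2}\big).
\]
The function $H(t)=\int_\Omega\chi\,y(t)y(T-t)\,dx$ is continuous on $[0,T/2]$ and locally absolutely continuous inside. By the equation and (\ref{F}),
\[
|H'(t)|\le\Big|\int_\Omega\chi J'\,dx\Big|+C\|\chi\|_\infty\le\|\chi'\|_\infty\|J\|_{L^1(\Omega)}+C\|\chi\|_\infty .
\]
Integrating over $(0,T/2)$ and using Lemma \ref{lemap} proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor1}}

Take $\epsilon\le1$ and $M=\|y_0\|+\|y^d\|+1$.

For (a), choose $\chi\ge0$ in $C^1(\overline\Omega)$ with $\int\chi y_0y^d=-2\kappa<0$. If $\epsilon$ is small, then $\int\chi y_0y(T)\le-\kappa$. This contradicts Theorem \ref{thmB} for small $T$.

For (b) and (c), take as centre a point of $\{y_0y^d<0\}\cap O$ at which this set has density one. Replacing $y$, $y^d$ and $f(t,\cdot)$ by $-y$, $-y^d$ and $-f(t,-\,\cdot)$ if necessary, we may assume that $y_0$ is positive at this point. By continuity, the hypotheses of Theorem \ref{thmA} hold for some $R$ and $c_0$, and $2\kappa:=\int_{B_{R/4}}y_0(y^d)^->0$. If $\epsilon$ is small, then $\int_{B_{R/4}}y_0y(T)^-\ge\kappa$. For small $T$ this is incompatible with either conclusion of Theorem \ref{thmA}. So the corresponding bounds on $v$ must fail. \qed

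\subsection{Proof of Corollary \ref{cor2}}

Let $(T_k,v_k)$ be a steering sequence for $y^d$, and let $\varphi\in C_c^\infty(\Omega\setminus\overline O)$. Since $v_k\varphi=0$, Lemma \ref{lemap} gives, for large $k$,
\[
\Big|\int_\Omega(y_k(T_k)-y_0)\,\varphi\,dx\Big|\le CT_k\big(\|\Delta\varphi\|+\|\varphi\|\big).
\]
Letting $k\to\infty$ gives (i). In each of the four situations of the statement, (ii) follows from Corollary \ref{cor1}.

For the converse we use the controls of \cite{ouz}. Let $a\in L^\infty(\Omega)$ vanish outside $O$, and take $v=a/T$. Then $\|e^{t(\Delta+v)}\|\le e^{\|a\|_\infty}$ for $t\le T$, so Gronwall's inequality gives $y(T)=e^{T\Delta+a}y_0+O(T)$. By the Dyson series, this tends to $e^ay_0$ as $T\to0^+$.

Assume (i) and (ii). In $O$, let $a_k$ be the truncation of $\ln(y^d/y_0)\in[-\infty,\infty)$ to $[-k,k]$, and put $a_k=0$ elsewhere. Since $|e^{a_k}y_0|\le|y_0|+|y^d|$, dominated convergence gives $e^{a_k}y_0\to y^d$ in $L^2(\Omega)$. Choose $T_k\le1/k$ so small that the control $v_k=a_k/T_k$ gives $\|y_k(T_k)-e^{a_k}y_0\|\le1/k$. This is a steering sequence with $\|v_k\|_\infty\le T_k^{-2}$. After finitely many terms are discarded, it meets all the stated restrictions. \qed

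\end{document}
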